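# Global Convergence Rate of the Implicitly Restarted Lanczos Method in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicitly restarted Lanczos method with exact shifts, also called thick-restart Lanczos, is the symmetric eigensolver of ARPACK. Each cycle keeps $k$ Ritz vectors and takes $s$ Lanczos steps. For $k=s=1$ it is Riemannian gradient descent with exact line search. The method is known to converge, but its known Chebyshev rates do not bound the time it spends near unwanted eigenvalues. We prove global rates in exact arithmetic.

From a random start, the leading eigenvector of a symmetric $n\times n$ matrix with relative eigengap $\Delta$ is found to precision $\epsilon$, with high probability, in
$$O\Big(1+\Big(\frac1{s^2\Delta}+\frac1{s\sqrt\Delta}\Big)\ln\frac n\epsilon\Big)$$
cycles. This is tight for every fixed $k$, $s$ and $\Delta\le1/6$ when $\epsilon\le1/2$ and $n$ is large. For the $i$-th largest distinct eigenvalue, $i\le k$, the upper bound holds with its gap to the $(k+1)$-st in place of $\Delta$, and with $k\ln(4/g)$ added to the logarithm. Here $g$ is the smallest relative gap among these $k+1$ eigenvalues. The upper bounds cover every adaptive restart rule that keeps the $k$ leading Ritz vectors and takes at least $s$ steps per cycle.

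## 1 Introduction

Two methods for leading eigenvector computation have well understood global rates. Riemannian gradient descent (RGD) stores a constant number of vectors and needs $O(\frac1\Delta\ln\frac n\epsilon)$ matrix-vector products [Ding *et al.*, 2020]. The Lanczos method builds a growing basis and needs $O(\frac1{\sqrt\Delta}\ln\frac n\epsilon)$ products. Standard software runs a method between the two, which repeats the cycle
$$\mathcal V_t=\mathcal Y_{t-1}+A\mathcal Y_{t-1}+\dots+A^s\mathcal Y_{t-1},\qquad \mathcal Y_t=\mathrm{span}\{k\text{ leading Ritz vectors of }\mathcal V_t\}.$$
All these spaces are Krylov spaces of a single vector, so a cycle costs only $s$ products. This is the implicitly restarted Lanczos method with exact shifts [Sorensen, 1992; Lehoucq *et al.*, 1998]. It is mathematically equivalent to thick-restart Lanczos [Wu and Simon, 2000].

To our knowledge, no global rate that reflects the benefit of both $k$ and $s$ is known for this method. The classical Lanczos analysis compares the output with one Chebyshev polynomial of high degree, and a restart removes that polynomial from the search space. The analysis of RGD in [Ding *et al.*, 2020] chains the worst possible single step. But one cycle may shrink the tangent of the error angle by only about $(1-\Delta)^s$ (*Remark 1*), which is no better than the power method.

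We follow the plan of reduction and chaining, applied to a different quantity. It measures how strongly the accumulated restarts would amplify a *virtual eigenvalue* $z$, which need not belong to the spectrum. This amplification grows at the Chebyshev rate when $z$ lies above the eigenvalues not yet found. Its logarithm is concave in $z$, so the growth passes down to the true eigenvalues.

Our main contributions, all in exact arithmetic, are the following.

- We bound the error of the leading Ritz value at every cycle, with no gap assumption. With a gap, this gives the rate in the abstract (*Theorem 1*).
- We prove a global rate for all $k$ wanted eigenvectors. It is governed by the gap $\lambda_i-\lambda_{k+1}$, and the consecutive gaps enter only through a logarithm (*Theorem 2*).
- We give instances on which a random start attains our bound for the leading eigenvector up to an absolute constant, for large $n$. We also show that our asymptotic factor per cycle is sharp for each wanted eigenvector (*Theorem 3*).

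## 2 Related Works

For RGD, [Ding *et al.*, 2020] improved the $O(\frac1{\Delta^2}\ln\frac n\epsilon)$ bound of [Xu *et al.*, 2018] to $O(\frac1\Delta\ln\frac n\epsilon)$, and suggested applying reduction and chaining to other eigensolvers. Sharp estimates for exact line search, the case $k=s=1$, are in [Knyazev and Skorokhodov, 1991]. RGD for subspaces is analyzed in [Alimisis and Vandereycken, 2022].

For Lanczos without restarts, see [Saad, 1980] and, for random starts, [Kuczyński and Woźniakowski, 1992]. [Meyer *et al.*, 2024] showed that one starting vector serves for $k$ eigenvectors, at the price of a term $k\ln(1/g)$ like ours. [Simchowitz *et al.*, 2018] proved that every algorithm needs $\Omega(\ln n/\sqrt\Delta)$ products in high dimension.

For restarted Lanczos, global convergence without a complexity bound goes back to [Karush, 1951] for $k=1$ and to [Sorensen, 1992] for general $k$; see also [Aishima, 2015]. Sharp Chebyshev bounds per cycle, including block versions, appear in [Knyazev, 1987; Neymeyr and Zhou, 2016; Zhou *et al.*, 2025]. They give the rate of convergence to the wanted eigenvalues once the Ritz values have passed the unwanted ones, but they do not say when this happens. The local factor in *Theorem 2(iii)* is of this known type. Our contribution there is the bound on the time at which it takes effect. The bounds of [Beattie *et al.*, 2004] require information on the restart polynomial. That keeping more Ritz vectors widens the effective gap was explained in [Morgan, 1996; Stathopoulos *et al.*, 1998].

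We borrow three ideas from linear solvers. [Frommer *et al.*, 2014] analyzed restarted Lanczos for matrix functions through conjugate gradients on shifted systems. [van der Sluis and van der Vorst, 1986] used Ritz values to compare conjugate gradients with a deflated process. Our lower bound adapts the monotonicity of convergence factors in the $s$-step gradient method [Forsythe, 1968].

## 3 Preliminaries and Main Results

Let $A\in\mathbf R^{n\times n}$ be symmetric, with *distinct* eigenvalues $\lambda_1>\dots>\lambda_N$. The method is invariant under shifts and positive scalings of $A$, so we normalize $\lambda_1=1$ and $\lambda_N=0$. Gaps are thus relative to the width of the spectrum.

Write the unit starting vector as $\mathbf v=\sum_lq_l\mathbf e_l$, where $q_l\ge0$ and $\mathbf e_l$ is a unit eigenvector for $\lambda_l$. Every vector formed by the method lies in $\mathrm{span}\{\mathbf e_l\}$, where $A$ has simple spectrum. Its angle to $\mathbf e_i$ is therefore its angle to the eigenspace of $\lambda_i$.

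The *Ritz pairs* of a subspace are the eigenpairs of the compression of $A$ to it. We write $\mathcal K_m(\mathbf w)=\{f(A)\mathbf w:\deg f<m\}$.

**Restarted Lanczos.** Set $\mathcal V_0=\mathcal Y_0=\mathcal K_k(\mathbf v)$. In cycle $t=1,2,\dots$:

1. Choose $s_t\ge s$ and set $\mathcal V_t=\mathcal Y_{t-1}+A\mathcal Y_{t-1}+\dots+A^{s_t}\mathcal Y_{t-1}$.
2. Let $\mathcal Y_t$ be the span of any set of Ritz vectors of $\mathcal V_t$ that includes the $k$ leading ones.

We call this a *$(k,s)$-run*. The choices may depend on the computation in any way. A $(k,s)$-run is also a $(k',s)$-run for every $k'\le k$, with a larger $s_1$. A run is *stationary* if it always takes $s_t=s$ and keeps exactly $k$ vectors.

The Ritz values of $\mathcal V_t$, in decreasing order, are $\theta_i(t)$, and the unit Ritz vectors are $\mathbf x_i(t)$. We assume $q_1,\dots,q_k>0$. We also assume $N\ge k+2$, since otherwise one cycle solves the problem.

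Let $T_s$ be the Chebyshev polynomial of degree $s$. Our rates are expressed through the increasing function
$$\kappa(h)=\ln T_s(1+2h)=\ln\cosh\big(2s\,\mathrm{arsinh}\sqrt h\big).$$
With absolute constants,
$$\kappa(h)=\Theta\big(\min\{s^2h,\ s\sqrt h\}\big)\qquad(0<h\le2).\tag{1}$$
For $0<\beta\le1$ put $C_\beta(\lambda)=T_s(2\lambda/\beta-1)$. Then $|C_\beta|\le1$ on $[0,\beta]$, and $\ln C_\beta(z)\ge\kappa(z-\beta)$ for $z\ge\beta$.

**Theorem 1** (Convergence of the leading Ritz pair)**.** *Every $(1,s)$-run with $q_1>0$ satisfies, for all $t$,*
$$t\cdot\kappa\big(\lambda_1-\theta_1(t)\big)\le\ln\frac2{q_1^2}.$$
*Moreover, with $\Delta=\lambda_1-\lambda_2$ and $\epsilon\in(0,1)$, we have $\tan\angle(\mathbf x_1(t),\mathbf e_1)\le\epsilon$ whenever*
$$t\ge\Big\lceil\frac{\ln(2/q_1^2)}{\kappa(\Delta/2)}\Big\rceil+\frac{\ln(1/\epsilon)}{\kappa(\Delta)}.$$

For general $k$, define
$$g=\min_{i\le k}(\lambda_i-\lambda_{i+1}),\qquad q=\min_{i\le k}q_i,\qquad M=\frac1q\Big(\frac4g\Big)^k,\qquad L=\ln M.$$
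For $i\le k$, let $\Delta_i=\lambda_i-\lambda_{k+1}$ and $\Gamma_i=C_{\lambda_{k+1}}(\lambda_i)$.

**Theorem 2** (Convergence of thick restart)**.** *Consider any $(k,s)$-run with $q>0$. Let $i\le k$ and $\epsilon\in(0,1)$. The following hold with absolute implied constants.*

*(i) $\lambda_i-\theta_i(t)\le\epsilon$ from cycle $O\big(1+\frac L{\kappa(\epsilon)}\big)$ on.*

*(ii) $\sin\angle(\mathbf x_i(t),\mathbf e_i)\le\epsilon$ from cycle $O\big(1+\frac{L+\ln(1/\epsilon)}{\kappa(\Delta_i)}\big)$ on.*

*(iii) There is $t_*=O\big(1+\frac L{\kappa(\Delta_k)}\big)$ such that $\sin\angle(\mathbf x_i(t),\mathbf e_i)\le M^6\,\Gamma_i^{-(t-t_*)}$ for all $t\ge t_*$.*

If $\mathbf v$ is uniform on the unit sphere, then $P(q_i\le a)\le a\sqrt n$. So with probability at least $1-1/n$,
$$\ln(1/q)=O(\ln n),\qquad L=O\big(\ln n+k\ln(4/g)\big).$$
Together with (1), this gives the upper bounds in the abstract and in *Table 1*.

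| Method | Target | Matrix-vector products |
|---|---|---|
| RGD [Ding *et al.*, 2020] | $\mathbf e_1$ | $O\big(\frac1\Delta\ln\frac n\epsilon\big)$ |
| Lanczos without restarts | $\mathbf e_1$ | $O\big(\frac1{\sqrt\Delta}\ln\frac n\epsilon\big)$ |
| Stationary run (*Thm 1*) | $\mathbf e_1$ | $O\big(k+s+(\frac1{s\Delta}+\frac1{\sqrt\Delta})\ln\frac n\epsilon\big)$ |
| Stationary run (*Thm 2*) | $\mathbf e_1,\dots,\mathbf e_i$ | $O\big(s+(\frac1{s\Delta_i}+\frac1{\sqrt{\Delta_i}})(\ln\frac n\epsilon+k\ln\frac4g)\big)$ |

Table 1: Bounds from a random start, with high probability.

**Theorem 3** (Tightness)**.** *Fix $k$ and $s$, and consider the stationary run from a uniformly random start. In each case below there is a sequence of $n\times n$ matrices for which the conclusion holds with probability tending to one.*

*(i) Fix $1=\lambda_1>\dots>\lambda_{k+1}>0$ and $\eta>0$. The matrices have these largest distinct eigenvalues, with multiplicities, and*
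$$\tan\angle(\mathbf x_i(t),\mathbf e_i)\ge c\,(e^\eta\Gamma_i)^{-t}\qquad\text{for all }i\le k\text{ and all }t,$$
*where $c>0$ does not depend on $n$ or $t$.*

*(ii) Fix $0<\Delta\le1/6$. The matrices have a simple leading eigenvalue with $\lambda_1-\lambda_2=\Delta$, and $|\mathbf x_1(t)^T\mathbf e_1|=o(1)$ uniformly for $t\le c_0\ln n/\kappa(\Delta)$. Here $c_0>0$ is an absolute constant.*

Use (ii) when $1/n\le\epsilon\le1/2$. When $\epsilon<1/n$, use (i) with $\lambda_2=1-\Delta$, $\lambda_{k+1}\ge1-2\Delta$ and $\eta=\kappa(\Delta)$. It follows that for $n\ge n_0(k,s,\Delta)$, the worst-case number of cycles for the leading eigenvector is $\Theta(\ln(n/\epsilon)/\kappa(\Delta))$, with absolute constants.

Sections 4, 5 and 6 prove *Theorems 1*, *2* and *3*, respectively. Section 7 concludes.

## 4 Restarted Lanczos for the Leading Eigenvector

We first recall the standard polynomial description of the method [Sorensen, 1992]. For polynomials, write $\langle f,f'\rangle=\sum_lq_l^2f(\lambda_l)f'(\lambda_l)$, where $f'$ is a second polynomial, so that $\|f\|=\|f(A)\mathbf v\|_2$. Let $\psi_t$ be the monic polynomial whose roots are all the Ritz values discarded before cycle $t$. Put
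$$m_t=\dim\mathcal V_t,\qquad P_t(\lambda)=\psi_t(\lambda)\prod_{i\le m_t}(\lambda-\theta_i(t)).$$

**Proposition 1** (Polynomial description)**.** *Up to the first cycle at which $\mathcal V_t$ is invariant under $A$, we have $\mathcal V_t=\mathcal K_{m_t}(\psi_t(A)\mathbf v)$, the Ritz values are distinct, and:*

1. *If $\deg f<m_t$, the coefficient of $\mathbf x_i(t)$ in $(f\psi_t)(A)\mathbf v$ is $f(\theta_i(t))$ times its coefficient in $\psi_t(A)\mathbf v$.*
2. *If $\deg f<m_t$, then $\langle P_t,f\psi_t\rangle=0$.*
3. *$\theta_i(t)\le\lambda_i$ for all $i$, and $\theta_i(t)$ is non-decreasing in $t$ for $i\le k$.*

*Proof of Proposition 1.* Suppose $\mathcal K_m(\mathbf w)$ has dimension $m$, and let $H$ be the compression of $A$ to it. Then $f(A)\mathbf w=f(H)\mathbf w$ for $\deg f<m$. This gives item 1. It also shows that $\mathbf w$ is cyclic for $H$, so $H$ has simple eigenvalues.

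If $\chi$ is the characteristic polynomial of $H$, the projection of $\chi(A)\mathbf w$ onto the space is $\chi(H)\mathbf w=0$. This gives item 2.

The kept Ritz vectors span the set of $f(A)\mathbf w$ with $\deg f<m$ and $f$ vanishing at the discarded values. Hence $\mathcal Y_t$ and $\mathcal V_{t+1}$ are Krylov spaces of $\psi_{t+1}(A)\mathbf v$, and we may use induction. Item 3 is the Courant–Fischer theorem. □

All roots of $\psi_t$ are at most $\lambda_{k+1}$. Thus an invariant $\mathcal V_t$ contains $\mathbf e_1,\dots,\mathbf e_k$, and the errors are zero from then on. In proving upper bounds we assume that this has not happened.

For $0\le j\le k$ define
$$\phi_{j,t}(\lambda)=\frac{P_t(\lambda)}{\prod_{i\le j}(\lambda-\theta_i(t))},\qquad\phi_t=\phi_{k,t}.$$
Note that $\phi_0=1$, that the roots of $\phi_{j,t}$ are at most $\lambda_{j+1}$, and that the roots of $\phi_t$ are smaller than $\theta_k(t)$. In particular, $\ln\phi_t$ is increasing and concave on $[\theta_k(t),\infty)$. By item 1,
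$$\mathcal X_t:=\mathrm{span}\{\mathbf x_1(t),\dots,\mathbf x_k(t)\}=\{(u\phi_t)(A)\mathbf v:\deg u<k\}.$$

The first lemma removes $j$ eigenvalues from the problem. On the remaining spectrum, each cycle solves a weighted least squares problem.

**Lemma 1** (Reduction)**.** *Let $0\le j\le k$ and $z>\lambda_{j+1}$. Suppose $j=0$ or $\theta_j(t_0)>\lambda_{j+1}$. For $t\ge t_0$ define*
$$w_t(\lambda)=\frac1{z-\lambda}\prod_{i\le j}\frac{(\lambda_i-\lambda)(\theta_i(t)-\lambda)}{\theta_i(t)-\lambda_{j+1}},\qquad E_t=\sum_{l>j}q_l^2\,w_t(\lambda_l)\frac{\phi_{j,t}(\lambda_l)^2}{\phi_{j,t}(z)^2}.$$
*Then $E_{t+1}\le E_t/C_{\lambda_{j+1}}(z)^2$.*

*Proof of Lemma 1.* Write $C=C_{\lambda_{j+1}}$ and
$$F=\frac{\phi_{j,t+1}}{\phi_{j,t+1}(z)},\qquad G=\frac{C\,\phi_{j,t}}{C(z)\,\phi_{j,t}(z)}.$$
The polynomial $P_t/\psi_{t+1}$ has the kept Ritz values as its roots, so its degree is at most $m_{t+1}-s$. Hence both $F$ and $G$ are $\psi_{t+1}$ times a polynomial of degree at most $m_{t+1}-j$. They agree at $z$, and $\psi_{t+1}(z)\ne0$. So
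$$G-F=(z-\lambda)\psi_{t+1}f\qquad\text{with }\deg f<m_{t+1}-j.$$
It follows that $\sum_{l>j}q_l^2\,[w_{t+1}F(G-F)](\lambda_l)$ is a constant multiple of
$$\Big\langle P_{t+1},\ \psi_{t+1}f\prod_{i\le j}(\lambda_i-\lambda)\Big\rangle,$$
because the product vanishes at the omitted eigenvalues. This is zero by *Proposition 1*.

The weights are positive for $l>j$, so Pythagoras' theorem gives
$$E_{t+1}\le\sum_{l>j}q_l^2\,w_{t+1}(\lambda_l)\,G(\lambda_l)^2.$$
For $\lambda\le\lambda_{j+1}$, the ratio $(\theta-\lambda)/(\theta-\lambda_{j+1})$ is non-increasing in $\theta>\lambda_{j+1}$. Hence $w_{t+1}(\lambda_l)\le w_t(\lambda_l)$. Since also $|C(\lambda_l)|\le1$, the lemma follows. □

The second lemma bounds $\phi_t$ from below at points close to the Ritz values.

**Lemma 2** (Comparison with the starting vector)**.** *If $\mu\ge\theta_k(t)$ and $\deg u<k$, then*
$$\langle u\phi_t,(\mu-\lambda)u\phi_t\rangle\le\phi_t(\mu)^2\,\langle u,(\mu-\lambda)u\rangle.$$
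*If $k=1$, we also have $\|\phi_t\|\le\phi_t(\mu)$.*

*Proof of Lemma 2.* Fix $1\le\tau\le t$ and write $\theta_i=\theta_i(\tau)$. Let $\vartheta_1>\dots>\vartheta_r$ be the Ritz values kept in cycle $\tau-1$. Since $\mathcal Y_{\tau-1}\subset\mathcal V_\tau$, we have $\vartheta_l\le\theta_l$. Therefore
$$R(\lambda):=\frac{\phi_\tau(\lambda)}{\phi_{\tau-1}(\lambda)}=\prod_{k<l\le r}\frac{\lambda-\theta_l}{\lambda-\vartheta_l}\prod_{r<l\le m_\tau}(\lambda-\theta_l)$$
is positive and increasing on $(\theta_{k+1},\infty)$.

Expand $(u\phi_{\tau-1})(A)\mathbf v=\sum_iy_i\mathbf x_i(\tau)$. By *Proposition 1*,
$$(u\phi_\tau)(A)\mathbf v=\sum_{i\le k}R(\theta_i)\,y_i\,\mathbf x_i(\tau).$$
For $i\le k$, monotonicity of $R$ gives $(\mu-\theta_i)R(\theta_i)^2\le(\mu-\theta_i)R(\mu)^2$, whichever sign $\mu-\theta_i$ has. For $i>k$ we have $\mu-\theta_i>0$. Hence
$$\langle u\phi_\tau,(\mu-\lambda)u\phi_\tau\rangle\le R(\mu)^2\,\langle u\phi_{\tau-1},(\mu-\lambda)u\phi_{\tau-1}\rangle.$$
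If $k=1$, taking $u=1$ also gives $\|\phi_\tau\|=R(\theta_1)|y_1|\le R(\mu)\|\phi_{\tau-1}\|$. Chaining over $\tau$ proves both claims. □

*Proof of Theorem 1.* Fix $t$ with $h=\lambda_1-\theta_1(t)>0$. We place the virtual eigenvalue at $z=\lambda_1+h$ and apply *Lemma 1* with $j=0$.

Since $P_0=\lambda-\theta_1(0)$ and $\theta_1(0)=\sum_lq_l^2\lambda_l$, expanding the square gives
$$E_0=\sum_l\frac{q_l^2}{z-\lambda_l}-\frac1{z-\theta_1(0)}\le\frac1h.$$
Keeping only the term $l=1$ of $E_t$, we obtain
$$\frac{q_1^2}{4h}\cdot\frac{\phi_t(\lambda_1)^2}{\phi_t(z)^2}\le E_t\le\frac{e^{-2t\kappa(h)}}h.$$
Now $\lambda_1$ is the midpoint of $\theta_1(t)$ and $z$. By concavity of $\ln\phi_t$ and *Lemma 2*,
$$\frac{\phi_t(\lambda_1)}{\phi_t(z)}\ge\frac{\phi_t(\theta_1(t))}{\phi_t(\lambda_1)}\ge\frac{\|\phi_t\|}{\phi_t(\lambda_1)}\ge q_1.$$
Thus $q_1^4/4\le e^{-2t\kappa(h)}$, which is the first claim.

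At $t_0=\lceil\ln(2/q_1^2)/\kappa(\Delta/2)\rceil$ we therefore have $\lambda_1-\theta_1(t_0)\le\Delta/2$. Apply *Lemma 1* again, now with $j=1$ and $z=\lambda_1$. The identity $\langle\phi_t,(\theta_1(t)-\lambda)\phi_t\rangle=0$ and the bound $w_t(\lambda_l)\ge1$ give
$$\tan^2\angle(\mathbf x_1(t),\mathbf e_1)\le\frac{E_t}{q_1^2}=\frac{\lambda_1-\theta_1(t)}{\theta_1(t)-\lambda_2}.$$
The right side is at most $1$ at $t_0$, and each later cycle multiplies it by at most $e^{-2\kappa(\Delta)}$. This proves the second claim. (The last contraction is the local estimate of [Knyazev, 1987].) □

**Remark 1** (A single cycle can be slow)**.** *Consider the stationary run with $k=1$. Let the spectrum consist of $1$, $1-\Delta$ and $s$ points in $[0,a]$. As $q_1\to0$, the roots of $\phi_1$ tend to these $s$ points. Letting next $q_2\to1$ and $a\to0$, the first cycle multiplies the tangent of the error angle by a factor tending to $(1-\Delta)^s$. So the rate $s^2\Delta$ cannot be obtained by chaining a worst-case bound on the angle.*

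## 5 Thick-Restart Lanczos

For general $k$, define the tail and the amplification function
$$\nu_t^2=\sum_{l>k}q_l^2\phi_t(\lambda_l)^2,\qquad U_t(z)=\ln\frac{\phi_t(z)}{\nu_t}\quad(z\ge\theta_k(t)).$$
We have $\nu_t>0$, since otherwise $\mathcal X_t$ and $\mathcal V_t$ would be invariant. The function $U_t$ is increasing and concave. We say that $j\le k$ is *captured* at time $t$ if $\theta_j(t)\ge\lambda_j-g/2$. A captured index stays captured.

The proof has three ingredients: $U_t$ is never very negative, a large value of $U_t$ forces capture, and capture makes $U_t$ grow. We then chain them over dyadic scales.

**Lemma 3** (Lower bound)**.** *For every $t$ we have $\nu_t\le g^{-k}\phi_t(\lambda_k)$, and so $U_t(\lambda_k)\ge-L$. If $\theta_k(t)+g/4\le\mu\le\lambda_k$, then $U_t(\mu)\ge-2L$.*

*Proof of Lemma 3.* Use *Lemma 2* with $\mu=\lambda_k$ and $u=\prod_{i<k}(\lambda_i-\lambda)$. The left side is at least $g^{2k-1}\nu_t^2$, and the right side is at most $\phi_t(\lambda_k)^2$. This proves the first claim.

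For the second, take $u=\prod_{i<k}(\lambda-\theta_i(t))$. Then $(u\phi_t)(A)\mathbf v$ is a multiple of $\mathbf x_k(t)$, and *Lemma 2* gives $\frac g4\|u\phi_t\|^2\le\phi_t(\mu)^2$.

Since $u$ has only $k-1$ roots, some $\lambda_l$ with $l\le k$ is at distance at least $g/2$ from all of them. Thus
$$\|u\phi_t\|\ge q\,(g/2)^{k-1}\phi_t(\lambda_l)\ge q\,(g/2)^{k-1}\phi_t(\lambda_k).$$
Hence $\phi_t(\lambda_k)\le M\phi_t(\mu)$, and $U_t(\mu)\ge U_t(\lambda_k)-L\ge-2L$. □

**Lemma 4** (Capture)**.** *Let $1\le j\le k$.*

*(a) Let $f$ be a polynomial with $(uf)(A)\mathbf v\in\mathcal V_t$ whenever $\deg u<k$. Let $\beta\le\lambda_j-g/2$, and let $\nu>0$ satisfy $\nu^2\ge\sum_{l>k,\,\lambda_l<\beta}q_l^2f(\lambda_l)^2$. If $f(\lambda_i)\ge M\nu$ for all $i\le j$, then $\theta_j(t)\ge\beta$.*

*(b) If $U_t(\lambda_j)\ge L$, then $1,\dots,j$ are captured.*

*(c) $\sin\angle(\mathbf x_j(t),\mathbf e_j)\le Me^{-U_t(\lambda_j)}$.*

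*Proof of Lemma 4.* Let $\ell_1,\dots,\ell_k$ be the Lagrange polynomials for the nodes $\lambda_1,\dots,\lambda_k$. They satisfy $|\ell_i|\le g^{1-k}$ on $[0,1]$. For $i\le j$ set
$$\mathbf y_i=\frac{(\ell_if)(A)\mathbf v}{q_if(\lambda_i)}\in\mathcal V_t.$$
Then $\mathbf y_i-\mathbf e_i\in\mathrm{span}\{\mathbf e_l:l>k\}$. Its part on the eigenvalues below $\beta$ has norm at most $g^{1-k}/(qM)=g/4^k$. So for $\mathbf y=\sum_{i\le j}c_i\mathbf y_i$ with $\sum_ic_i^2=1$,
$$\mathbf y^T(A-\beta\mathbf I)\mathbf y\ge\frac g2-\frac{kg^2}{16^k}\ge0.$$
The Courant–Fischer theorem gives (a). Taking $f=\phi_t$ and $\nu=\nu_t$, and using monotonicity of $U_t$, gives (b).

Part (c) is trivial unless $U_t(\lambda_j)\ge L$. In that case (b) and *Proposition 1* give $|\lambda_j-\theta_l(t)|\ge g/2$ for all $l\le k$ with $l\ne j$. Let $\mathbf d$ be the component of $\mathbf e_j$ orthogonal to $\mathcal X_t$. For $f=\phi_t$ we have $\mathbf y_j\in\mathcal X_t$, so
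$$\|\mathbf d\|_2\le\|\mathbf y_j-\mathbf e_j\|_2\le q^{-1}g^{1-k}e^{-U_t(\lambda_j)}.$$
For $l\le k$ we have $(\lambda_j-\theta_l(t))\,\mathbf e_j^T\mathbf x_l(t)=(A\mathbf d)^T\mathbf x_l(t)$. Summing squares over $l\ne j$ yields
$$\sin^2\angle(\mathbf x_j(t),\mathbf e_j)\le(1+4/g^2)\|\mathbf d\|_2^2,$$
which implies (c). □

**Lemma 5** (Growth)**.** *Let $0\le j\le k$. Suppose $j=0$ or $\theta_j(t_0)\ge\lambda_{j+1}+g/2$. If $\max\{\lambda_k,\lambda_{j+1}+g/2\}\le z\le5$, then for $t\ge t_0$,*
$$U_t(z)\ge(t-t_0)\ln C_{\lambda_{j+1}}(z)-5L.$$

*Proof of Lemma 5.* By *Lemma 1*, it suffices to show that $E_{t_0}\le M^5$ and $E_t\ge M^{-5}e^{-2U_t(z)}$. At all times $t\ge t_0$ and for $l>j$, we have
$$\frac{g^k}5\le w_t(\lambda_l)\le\Big(\frac2g\Big)^{j+1},\qquad\Big(\frac g2\Big)^{k-j}\le\frac{\phi_{j,t}(z)}{\phi_t(z)}\le5^k,\qquad|\phi_{j,t}(\lambda_l)|\le|\phi_t(\lambda_l)|.$$

For the upper bound, note that $0<\phi_{t_0}(\lambda_l)\le\phi_{t_0}(z)$ for $j<l\le k$. Also $\nu_{t_0}\le g^{-k}\phi_{t_0}(z)$ by *Lemma 3*. Hence
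$$E_{t_0}\le(2/g)^{2k+1}(1+g^{-2k})\le M^5.$$

For the lower bound, we claim that
$$\sum_{l>j}q_l^2\phi_{j,t}(\lambda_l)^2\ge q^2(g/2)^{2k}g^{2k}\nu_t^2.\tag{2}$$
If $\theta_k(t)\ge\lambda_{k+1}+g/2$, the terms with $l>k$ already give (2).

Otherwise $j<k$ and $\theta_k(t)<\lambda_k-g/2$. Each of $\theta_{j+1}(t),\dots,\theta_{k-1}(t)$ is at distance less than $g/2$ from at most one of $\lambda_{j+1},\dots,\lambda_k$. So some $\lambda_l$ with $j<l\le k$ is at distance at least $g/2$ from all of $\theta_{j+1}(t),\dots,\theta_k(t)$. Its term is at least $q^2(g/2)^{2k}\phi_t(\lambda_k)^2$, and *Lemma 3* gives (2).

From (2) we conclude that
$$E_t\ge\frac{q^2g^{5k}}{5\cdot100^k}\,e^{-2U_t(z)}\ge M^{-5}e^{-2U_t(z)}.\qquad□$$

We say that the run has *reached scale $h$* at time $t$ if $\theta_k(t)\ge\lambda_k-h$ and every $j$ with $\lambda_j>\lambda_k+h$ is captured. This property persists in time, and it is trivial for $h\ge1$.

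**Lemma 6** (Chaining)**.** *For $g/2\le h\le1$, the run reaches scale $h$ within $1+O(L/\kappa(h))$ cycles.*

*Proof of Lemma 6.* We first show how to halve the scale. Suppose scale $H\in[g,2]$ is reached at time $t_0$, and let $t\ge t_0+30L/\kappa(H)$. Let $j$ be the number of eigenvalues above $\lambda_k+H$, and put $z=\lambda_k+2H$. Then $j$ is zero or captured, and $z-\lambda_{j+1}\ge H$. So *Lemma 5* gives $U_t(z)\ge25L$.

By concavity and *Lemma 3*,
$$U_t(\lambda_k+H/2)\ge\tfrac34U_t(\lambda_k)+\tfrac14U_t(z)\ge L.$$
Hence every eigenvalue above $\lambda_k+H/2$ is captured.

Suppose now that $\theta_k(t)<\lambda_k-H/2$. Then *Lemma 3* applies at $\mu=\lambda_k-H/4$, and
$$U_t(\lambda_k)\ge\tfrac89U_t(\mu)+\tfrac19U_t(z)\ge L.$$
So $k$ is captured, and $\theta_k(t)\ge\lambda_k-g/2\ge\lambda_k-H/2$, a contradiction. Thus scale $H/2$ is reached at time $t$.

Next, any scale $H\ge g/2$ with $\kappa(H)\ge L$ is reached in the first cycle. Indeed, $\mathcal V_1\supset\mathcal K_{k+s}(\mathbf v)$, so we may use polynomials of degree $s$ in *Lemma 4(a)*, with $\nu=1$. The choice $f=C_{\lambda_k}$ captures every $j$ with $\lambda_j>\lambda_k+H$. The choice $f=C_\beta$ with $\beta=\lambda_k-H$ gives $\theta_k(1)\ge\beta$; if $\beta\le0$, this bound is trivial.

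Finally, let $a\ge0$ be the least integer with $2^ah\ge1$ or $\kappa(2^ah)\ge L$. Scale $2^ah$ is reached at time $1$. Halving $a$ times takes at most
$$\sum_{b=1}^a\Big\lceil\frac{30L}{\kappa(2^bh)}\Big\rceil\le\sum_{b=0}^{a-1}\frac{31L}{\kappa(2^bh)}=O\Big(\frac L{\kappa(h)}\Big)$$
further cycles. Here we used that $\kappa(2^bh)<L$ for $b<a$, and that $\kappa(2^bh)=\Omega(2^{b/2}\kappa(h))$ by (1). □

*Proof of Theorem 2.* We start with (iii). Let $t_*$ be the time at which scale $\Delta_k/2$ is reached. Then $\theta_k(t_*)\ge\lambda_{k+1}+g/2$. Apply *Lemma 5* with $j=k$ and $z=\lambda_i$, and then *Lemma 4(c)*.

For (ii), let $h=\max\{g/2,\Delta_i/6\}$. Scale $h$ is reached at a time $t_0=O(1+L/\kappa(\Delta_i))$. We choose $j$ as follows.

- If $\Delta_k\ge2h$, take $j=k$. Then $\theta_k(t_0)\ge\lambda_{k+1}+g/2$.
- Otherwise $2h>g$, so $h=\Delta_i/6$. Let $j$ be the number of eigenvalues above $\lambda_k+h$. Then $j$ is zero or captured, and $\lambda_{j+1}\le\lambda_{k+1}+3h$.

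In both cases $\lambda_i-\lambda_{j+1}\ge\Delta_i/2\ge g/2$. *Lemma 5* with $z=\lambda_i$ and *Lemma 4(c)* give
$$\sin\angle(\mathbf x_i(t),\mathbf e_i)\le M^6e^{-(t-t_0)\kappa(\Delta_i/2)},$$
which proves (ii).

For (i) with $\epsilon\ge g$, reaching scale $\epsilon/2$ gives $\lambda_i-\theta_i(t)\le\epsilon$ for all $i\le k$. For $\epsilon<g$, use (ii) together with $\Delta_i\ge g$ and $\lambda_i-\theta_i(t)\le\sin^2\angle(\mathbf x_i(t),\mathbf e_i)$. The resulting count is $O(1+L/\kappa(\epsilon))$, because $L+\ln(1/\epsilon)\le3L\sqrt{g/\epsilon}$ and, by (1), $\kappa(g)=\Omega\big(\sqrt{g/\epsilon}\,\kappa(\epsilon)\big)$. □

## 6 Tightness of the Analysis

In our instances, $k$ eigenvalues of high multiplicity occupy all the kept Ritz vectors. The lower eigenvalues are weighted so that the first cycle does essentially no better than a Chebyshev polynomial. We show that later cycles cannot do much better than the first.

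*Proof of Theorem 3.* **The instances.** We choose $\mu_1>\dots>\mu_k>\beta>0$ and a point $z$.

- For (i), take $\mu_l=\lambda_l$, $\beta=\lambda_{k+1}$ and $z=\lambda_i$. The parameters below can be chosen to serve all $i\le k$ at once.
- For (ii), take $\mu_1=1-\Delta$, $\mu_k\ge1-2\Delta$, $\beta=1-3\Delta$ and $z=1+\Delta$.

Let $W(\lambda)=\prod_{l\le k}(\mu_l-\lambda)$. For $0\le l\le s$ let $\xi_l=\frac\beta2(1+\cos\frac{l\pi}s)$, and put $d_0=d_s=\frac12$ and $d_l=1$ otherwise. Then $C_\beta(\xi_l)=(-1)^l$, and the discrete orthogonality of Chebyshev polynomials gives $\sum_ld_l(-1)^lf(\xi_l)=0$ for $\deg f<s$. By Pythagoras' theorem, as in *Lemma 1*,
$$\sum_l\frac{d_lf(\xi_l)^2}{z-\xi_l}\ge\frac1{C_\beta(z)^2}\sum_l\frac{d_l}{z-\xi_l}\qquad\text{if }\deg f\le s\text{ and }f(z)=1.\tag{3}$$

Let $\bar p$ be the probability distribution with masses proportional to $1$ at each $\mu_l$ and to $\sigma d_l/W(\xi_l)^2$ at each $\xi_l$, where $\sigma>0$ is small. The matrix has these eigenvalues with multiplicities $(1+o(1))\,n\bar p$. In (ii) it also has the simple eigenvalue $1$.

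Let $p(\lambda)$ be the squared norm of the projection of $\mathbf v$ onto the eigenspace of $\lambda$. By the law of large numbers and Markov's inequality, with probability tending to one, $p=(1+o(1))\bar p$ on the support of $\bar p$, and $p(1)\le n^{-1/2}$ in (ii). We work on this event.

No $\mathcal V_t$ is invariant. This holds for $t\le1$, since $\mathbf v$ has at least $k+s+1$ nonzero components. In a stationary run $\psi_t=\phi_{t-1}$. If $\mathcal V_t$ is not invariant, the signed measure $p\,P_t\phi_{t-1}$ is nonzero and annihilates all polynomials of degree less than $k+s$. It therefore has at least $k+s+1$ atoms. Since $\phi_t$ is nonzero at each of them, $\mathcal V_{t+1}$ is not invariant.

**Quiet cycles.** Call cycle $t$ *quiet* if $|\theta_l(t)-\mu_l|\le\zeta$ for all $l\le k$. We choose $\zeta$ small, then $\sigma$ small, then $n$ large. Constants in $O(\zeta)$ depend only on the eigenvalues and $z$. Constants denoted by $c$ are positive and independent of $n$ and $t$.

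Cycle $0$ is quiet by continuity as $\sigma\to0$. In (i), all cycles are then quiet, since $\theta_l(0)\le\theta_l(t)\le\mu_l$. In (ii), the same bounds would hold if $p(1)=0$, so cycle $1$ is quiet for large $n$ by continuity.

Let $S$ be the set of eigenvalues other than $\mu_1,\dots,\mu_k$. For a quiet cycle $\tau$, define
$$\|f\|_\tau^2=\sum_{\lambda\in S}p(\lambda)\,\frac{W(\lambda)\prod_{l\le k}(\theta_l(\tau)-\lambda)}{z-\lambda}\,f(\lambda)^2.$$
The weights are positive. We write $\langle\cdot,\cdot\rangle_\tau$ for the associated form, and put $F_\tau=\phi_\tau/\phi_\tau(z)$.

Suppose cycles $0,\dots,t$ are quiet, where $t\ge1$, and let $1\le\tau\le t$. *Proposition 1* gives $\langle P_\tau,\phi_{\tau-1}Wu\rangle=0$ for $\deg u<s$. Hence $\langle F_\tau,fF_{\tau-1}\rangle_\tau=\|F_\tau\|_\tau^2$ whenever $\deg f\le s$ and $f(z)=1$. Taking $f=F_{\tau+1}/F_\tau$, we get
$$\|F_\tau\|_\tau^2=\langle F_{\tau+1},F_{\tau-1}\rangle_\tau\le\|F_{\tau+1}\|_\tau\,\|F_{\tau-1}\|_\tau.\tag{4}$$

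By (3), $\|F_1\|_1/\|F_0\|_1\ge e^{-O(\zeta)}/C_\beta(z)$. By (4), the ratio of consecutive norms can decrease only through the change of weights from one cycle to the next. Each $\theta_l$ moves monotonically in an interval of length $2\zeta$ that stays away from $S$. So the logarithms of the weights have total variation $O(\zeta)$ over all quiet cycles. Consequently
$$\|F_\tau\|_0\ge\frac{e^{-O(\zeta)}}{C_\beta(z)}\,\|F_{\tau-1}\|_0\qquad(1\le\tau\le t+1).$$
For $\zeta$ small in terms of $\eta$, this gives
$$\|F_\tau\|_0\ge c\,\big(e^\eta C_\beta(z)\big)^{-\tau}\qquad(0\le\tau\le t+1).\tag{5}$$

**Part (i).** The vector $\mathbf x_i(t)$ is a multiple of $(uF_t)(A)\mathbf v$, where $u=\prod_{l\le k,\,l\ne i}(\theta_l(t)-\lambda)$. Since $z=\lambda_i$, the component of $(uF_t)(A)\mathbf v$ along $\mathbf e_i$ has size at most $1$. Its part on $S$ has norm at least $c\|F_t\|_0$. Now (5) proves (i).

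**Part (ii).** Take $\eta=\kappa(\Delta)$. Suppose cycles $0,\dots,t$ are quiet, and let $\tau\le t+1$ satisfy $(e^\eta C_\beta(z))^\tau\le n^{1/5}$.

Here $\lambda_{k+1}=\mu_k$, so $F_\tau$ is non-negative and increasing on $[\mu_k,\infty)$. The component of $F_\tau(A)\mathbf v$ along $\mathbf e_1$ is thus at most $n^{-1/4}$. By (5), its part on the points $\xi_l$ has norm at least $cn^{-1/5}$.

Let $u=\prod_{l<k}(\mu_l-\lambda)$. The vector $(uF_\tau)(A)\mathbf v$ lies in $\mathcal X_\tau$, so its Rayleigh quotient is at least $\theta_k(0)\ge\mu_k-\zeta>\beta$. Its only components are at the $\xi_l$, at $\mu_k$ and at $1$. This forces $F_\tau(\mu_k)\ge cn^{-1/5}$, and hence $F_\tau(\mu_l)\ge cn^{-1/5}$ for all $l$.

For any polynomial $u$ of degree less than $k$, interpolation gives $\max_l|u(\mu_l)|\ge c|u(1)|$. Therefore every unit vector in $\mathcal X_\tau$ has component $O(n^{-1/20})$ along $\mathbf e_1$. Comparing $A$ with $A-\mathbf e_1\mathbf e_1^T$ in the Courant–Fischer theorem gives $\theta_l(\tau)\le\mu_l+O(n^{-1/10})$. So cycle $\tau$ is quiet for large $n$.

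By induction, $|\mathbf x_1(\tau)^T\mathbf e_1|=O(n^{-1/20})$ whenever $\tau\,(\eta+\ln C_\beta(z))\le\frac15\ln n$. Finally, $\beta\ge1/2$ gives $\ln C_\beta(z)\le\kappa(8\Delta)$, which is $O(\kappa(\Delta))$ by (1). This proves (ii). □

## 7 Conclusions

We proved global, non-asymptotic rates for restarted Lanczos with exact shifts, in exact arithmetic, under any rule that keeps the leading Ritz vectors. For the leading eigenvector in high dimension, taking $s\le\Delta^{-1/2}$ steps per cycle saves a factor of order $s$ in products over RGD in the worst case, and no more. Keeping $k$ vectors replaces the eigengap by $\lambda_i-\lambda_{k+1}$, at the price of adding $k\ln(4/g)$ to the logarithm. We have not shown that this added term is tight. Rounding errors, block starting vectors and non-symmetric matrices are outside our analysis.

## References

[Aishima, 2015] K. Aishima. Global convergence of the restarted Lanczos and Jacobi–Davidson methods for symmetric eigenvalue problems. *Numerische Mathematik*, 131, 2015.

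[Alimisis and Vandereycken, 2022] F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. *arXiv:2209.03480*, 2022.

[Beattie *et al.*, 2004] C. Beattie, M. Embree, and J. Rossi. Convergence of restarted Krylov subspaces to invariant subspaces. *SIAM J. Matrix Anal. Appl.*, 25, 2004.

[Ding *et al.*, 2020] Q. Ding, K. Zhou, and J. Cheng. Tight convergence rate of gradient descent for eigenvalue computation. In *IJCAI*, 2020.

[Forsythe, 1968] G. E. Forsythe. On the asymptotic directions of the s-dimensional optimum gradient method. *Numerische Mathematik*, 11, 1968.

[Frommer *et al.*, 2014] A. Frommer, S. Güttel, and M. Schweitzer. Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices. *SIAM J. Matrix Anal. Appl.*, 35, 2014.

[Karush, 1951] W. Karush. An iterative method for finding characteristic vectors of a symmetric matrix. *Pacific J. Math.*, 1, 1951.

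[Knyazev, 1987] A. V. Knyazev. Convergence rate estimates for iterative methods for a mesh symmetric eigenvalue problem. *Soviet J. Numer. Anal. Math. Modelling*, 2, 1987.

[Knyazev and Skorokhodov, 1991] A. V. Knyazev and A. L. Skorokhodov. On exact estimates of the convergence rate of the steepest ascent method in the symmetric eigenvalue problem. *Linear Algebra Appl.*, 154–156, 1991.

[Kuczyński and Woźniakowski, 1992] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13, 1992.

[Lehoucq *et al.*, 1998] R. B. Lehoucq, D. C. Sorensen, and C. Yang. *ARPACK Users' Guide*. SIAM, 1998.

[Meyer *et al.*, 2024] R. Meyer, C. Musco, and C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. In *SODA*, 2024.

[Morgan, 1996] R. B. Morgan. On restarting the Arnoldi method for large nonsymmetric eigenvalue problems. *Mathematics of Computation*, 65, 1996.

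[Neymeyr and Zhou, 2016] K. Neymeyr and M. Zhou. Convergence analysis of restarted Krylov subspace eigensolvers. *SIAM J. Matrix Anal. Appl.*, 37, 2016.

[Saad, 1980] Y. Saad. On the rates of convergence of the Lanczos and the block-Lanczos methods. *SIAM J. Numer. Anal.*, 17, 1980.

[Simchowitz *et al.*, 2018] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

[Sorensen, 1992] D. C. Sorensen. Implicit application of polynomial filters in a k-step Arnoldi method. *SIAM J. Matrix Anal. Appl.*, 13, 1992.

[Stathopoulos *et al.*, 1998] A. Stathopoulos, Y. Saad, and K. Wu. Dynamic thick restarting of the Davidson, and the implicitly restarted Arnoldi methods. *SIAM J. Sci. Comput.*, 19, 1998.

[van der Sluis and van der Vorst, 1986] A. van der Sluis and H. A. van der Vorst. The rate of convergence of conjugate gradients. *Numerische Mathematik*, 48, 1986.

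[Wu and Simon, 2000] K. Wu and H. Simon. Thick-restart Lanczos method for large symmetric eigenvalue problems. *SIAM J. Matrix Anal. Appl.*, 22, 2000.

[Xu *et al.*, 2018] Z. Xu, X. Cao, and X. Gao. Convergence analysis of gradient descent for eigenvector computation. In *IJCAI*, 2018.

[Zhou *et al.*, 2025] M. Zhou, A. V. Knyazev, and K. Neymeyr. Angle-free cluster robust Ritz value bounds for restarted block eigensolvers. *Numer. Linear Algebra Appl.*, 2025.
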